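# Representative Language Generation When the Groups Are Not Known in Advance

Claude

*Autonomous unpublished manuscript*

## Abstract

Peale, Raman and Reingold (2025) showed that every countable class of infinite languages can be generated in the limit while approximately matching the shares that finitely many groups have in the data. Their generator is built for the given groups. We determine how much of this guarantee survives when the groups come later.

A single base generator can be reweighted to be asymptotically valid and representative for every finite collection of groups if and only if the class contains no *escaping tower*. This condition is strictly weaker than those for exact and approximate breadth, but the regular languages violate it. For every base generator there are a regular target, an enumeration, and a group whose share tends to 1, such that at infinitely many steps every reweighting gives the group's valid new members vanishing probability. If the base generator is computable, the group can be taken decidable in polynomial time.

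We then consider samplers that query the groups and need not halt. For finite collections, the optimal asymptotic share of the data left unmatched by valid outputs is 0 without an escaping tower and exactly 1/2 with one. If each output may be retracted once, membership queries suffice for every countable class and finite collection. For countable partitions, under the promise that the target has finite support, the optimum for samplers is $1-1/d$, where $d$ is a combinatorial depth of the class.

## 1 Introduction

Generative models are usually built in two stages. A base model is trained on a large corpus, and its outputs are later adjusted to the needs of a particular deployment. One such need is proportional representation of dialects, topics or viewpoints. The relevant groups differ between deployments and are often unknown when the base model is trained.

Language generation in the limit [KM24] gives a setting in which to ask whether this order of events is harmless. An adversary enumerates an unknown language from a countable class, and a generator must eventually output only unseen strings of that language. Peale, Raman and Reingold [PRR25] added the requirement that each group of interest receive roughly its share of the data, and proposed the result as a model of alignment. They proved that this is achievable for every countable class and finite partition. They also proved that, for error below $1/2$, it is not achievable by a deterministic algorithm making finitely many membership queries per step.

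Their positive result gives the generator complete knowledge of the groups, which it uses to decide which languages to generate from. We study whether that knowledge is necessary.

**Representation After Training.** We consider two weaker kinds of access. In the first, a base generator sees only the data. Its distribution is then *reweighted*, with one weight for each pattern of group memberships. This covers rejection sampling by group label and KL-regularized tuning against a reward that depends only on group labels. In the second, a *sampler* may ask arbitrary adaptive membership queries about the groups. Like a rejection sampler, it may run forever, which counts as producing nothing.

We measure both by their *shortfall*, the share of the data that is not matched by valid new outputs from the same groups. Shortfall 0 means perfect consistency and representation. Shortfall 1 means that no part of the data is served.

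### 1.1 Main Contributions

Throughout, the class is countable, its languages are infinite, and enumerations are adversarial. Our results for finitely many groups turn on one obstruction. An *escaping tower* is a sequence of languages in the class that converges from inside to another language in the class, and in which each term has infinitely many strings that belong to no earlier term. The table gives the optimal worst-case limit superior of the shortfall for finite collections of groups.

| Access to the groups | No escaping tower | Escaping tower |
|---|---|---|
| Known in advance [PRR25] | 0 | 0 |
| Reweighting a base generator | 0 | 1 |
| Queries, halting almost surely | 1 | 1 |
| Queries, possibly running forever | 0 | 1/2 |
| Queries, one retraction per output | 0 | 0 |

The zeros in the first, second and fourth rows are information-theoretic and use full knowledge of the language class. All lower bounds hold even with that knowledge.

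**Reweighting.** Our main result identifies when the base generator can be chosen before the groups.

**Theorem (Informal Statement of Theorem 1).** *If a class has no escaping tower, one base generator can be reweighted to vanishing shortfall for every finite collection of groups. Otherwise, for every base generator there is an instance with two groups on which the shortfall of every reweighting tends to 1 along a subsequence.*

Thus a base generator whose own rate of invalid outputs tends to zero can become almost entirely invalid once it is made closely representative. For the regular languages and a computable base generator, a polynomial-time decidable group suffices for the lower bound (Corollary 1).

**Membership Queries.** The barrier of [PRR25] extends to randomized algorithms and all errors below 1 (Lemma 5), but it depends on the requirement that each step finish.

**Theorem (Informal Statement of Theorems 2 and 3).** *For finite collections of groups, one membership-query algorithm achieves representative generation for every countable class if it may replace each output once. A sampler that cannot replace its output, but may run forever, has optimal shortfall 0 if there is no escaping tower and 1/2 otherwise.*

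**Countably Many Groups.** The ceiling of $1/2$ is specific to finite collections.

**Theorem (Informal Statement of Theorem 4).** *Over countable partitions for which the target has finite support, the optimal shortfall of a sampler is $1-1/d$, where $d\in\{1,2,\dots,\infty\}$ is the depth of the class. Every depth occurs, and the regular languages have infinite depth.*

## 2 Related Works

**Representative Generation.** The closest work is [PRR25], whose model we use. Charikar and Pabbaraju [CP25] obtain almost Pareto-optimal convergence times for representative generation, again for a partition known in advance. Other barriers for membership queries are known for non-uniform generation [CP24] and proper generation [RVS26]. Our lower bounds hide only the groups, and our main ones allow the algorithm to wait indefinitely.

**Generation with Breadth.** A base generator that eventually covers almost all of the target can be reweighted for any finite collection of groups. Such coverage is rarely possible. Exact breadth is characterized by Angluin's condition [Ang80], and approximate breadth by the weak Angluin condition [KMV24]; see also [CP24]. We show that reweighting needs strictly less.

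Escaping towers are a variant of the infinite perfect towers that Kleinberg and Wei [KW25] use to characterize vanishing density. We borrow their idea of extracting a tower from the guesses of a failing generator. Our condition and their density condition are incomparable (Example 1).

**Lists, Randomness and Mind Changes.** Success probabilities of the form $1/d$ go back to Pitt [Pit89]. Our depth is the version, up to finite differences, of the recursive condition by which Charikar, Pabbaraju and Tewari [CPT25] characterize list identification. The lower bound in Theorem 4 follows the nested shape of their diagonalization, while also constructing the groups. Answers with boundedly many retractions were studied by Putnam [Put65]. Our tower lower bound combines Gold's diagonalization [Gol67] with the finite-injury method [Soa87].

**Post-processing.** Adjusting a trained model to match prescribed attribute frequencies has been studied through KL projection [KED21] and through selection among black-box outputs [JADK26]. Our question, whether one trained object can serve all later objectives, is in the spirit of omniprediction [GKR+22].

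## 3 Preliminaries

Let $\mathcal X=\{u_1,u_2,\dots\}$ be countably infinite, and put $\mathcal X_m=\{u_1,\dots,u_m\}$. The "first" element of a set refers to this order. We identify hypotheses with their supports. A *class* is a nonempty countable family $\mathcal H=\{L_1,L_2,\dots\}$ of infinite subsets of $\mathcal X$, listed with repetitions allowed.

For a finite sequence $\sigma$, let $S(\sigma)$ be its set of entries and $p_\sigma$ the uniform distribution on $S(\sigma)$. An *enumeration* of a target $K\in\mathcal H$ is a sequence $x_1,x_2,\dots$ whose set of entries is $K$. Along an enumeration we write
$$S_t=S(x_{1:t}),\qquad n_t=|S_t|,\qquad p_t=p_{x_{1:t}},\qquad K_t=K\setminus S_t.$$

A collection of groups $\mathcal A$ is either a finite family of possibly overlapping subsets of $\mathcal X$ or a countable partition of $\mathcal X$. Its *cells* are the classes of strings with identical group memberships.

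Following [PRR25], a distribution $\nu$ is *consistent* at step $t$ if it has no mass outside $K_t$. It is *$\alpha$-representative* if $|\nu(A)-p_t(A)|\le\alpha$ for all $A\in\mathcal A$. Representative generation in the limit asks for representation at all steps and consistency at all large steps. We apply the same terms to measures of total mass at most 1.

**Definition 1 (Shortfall).** The shortfall at step $t$ of a measure $\nu$ of total mass at most 1 is
$$\operatorname{sh}_t(\nu)=\sum_{\text{cells }C}\bigl(p_t(C)-\nu(C\cap K_t)\bigr)_+.$$

If $\operatorname{sh}_t(\nu)\le\delta$, then $\nu(K_t)\ge1-\delta$. Moreover $\nu$ is $\delta$-representative, as one sees by summing over the cells of a group and of its complement. Conversely, for a partition into two groups, an $\alpha$-representative distribution with mass $\beta$ outside $K_t$ has shortfall at most $\alpha+\beta$.

### 3.1 Base Generators and Samplers

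**Definition 2 (Base Generator and Reweighting).** A *base generator* is a map $\mathcal G$ from finite sequences to distributions on $\mathcal X$. It may depend on $\mathcal H$ but not on $\mathcal A$. A *reweighting* of a distribution $P$ is a distribution $\mu$ with $\mu(x)=w(C)P(x)$ for every cell $C$ and $x\in C$, where $w(C)\ge0$.

By the chain rule for KL divergence, the distribution minimizing $\mathrm{KL}(\mu\|P)$ subject to given cell probabilities is a reweighting of $P$, whenever the minimum is finite.

**Definition 3 (Sampler).** A *sampler* is a randomized procedure that receives a sequence $\sigma$ and the index set of $\mathcal A$, and adaptively asks queries "$x\in A_g$?". It either halts with a string after finitely many queries or runs forever. It may depend arbitrarily on $\mathcal H$. We write $\nu^{\mathcal A}_\sigma(Y)$ for the probability that it halts with an output in $Y$, and $\nu_t$ for this measure along an enumeration.

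**Lemma 1 (Finite Use).** *If $\nu_\sigma^{\mathcal A}(Y)>\theta$, then for some $m$ the same inequality holds for every collection with the same index set that agrees with $\mathcal A$ on $\mathcal X_m$. The same is true of the inequality $\nu_\sigma^{\mathcal A}(Y\cap A_g)>\theta$.*

*Proof.* Consider the halting runs whose queried strings and output all lie in $\mathcal X_m$. As $m$ grows, these exhaust the halting runs. Changing the groups outside $\mathcal X_m$ affects neither these runs nor the groups of their outputs. ∎

### 3.2 Critical Languages

An index $i$ is *critical* for a finite set $S$ if $S\subseteq L_i$ and $L_i\subseteq L_{i'}$ for every $i'<i$ with $S\subseteq L_{i'}$.

**Lemma 2 ([KM24]).** *Along any enumeration of $K=L_z$, the index $z$ is critical for $S_t$ for all large $t$. At these steps, every critical $i\ge z$ satisfies $S_t\subseteq L_i\subseteq K$.*

Indeed, each of the finitely many earlier languages that does not contain $K$ is eventually contradicted by the data.

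## 4 Characterizing Representation by Reweighting

**Definition 4 (Escaping Tower).** An *escaping tower* in $\mathcal H$ consists of languages $M_1,M_2,\dots$ and $M_\infty$ in $\mathcal H$ such that:

1. $M_j\subseteq M_\infty$ for every $j$;
2. every element of $M_\infty$ lies in $M_j$ for all large $j$;
3. $N_j:=M_j\setminus(M_1\cup\dots\cup M_{j-1})$ is infinite for every $j$.

The weak Angluin condition says that every $K\in\mathcal H$ has a finite subset $T$ such that $K\setminus L$ is finite whenever $L\in\mathcal H$ and $T\subseteq L\subseteq K$. It rules out escaping towers, because $M_\infty\setminus M_j\supseteq N_{j+1}$. The converse fails.

**Example 1.** Let $Q\subseteq\mathcal X$ be infinite and of density zero. The class consisting of $\mathcal X$ and all finite extensions of $Q$ violates the weak Angluin condition, and it approximates $\mathcal X$ by languages of density zero. Yet it has no escaping tower: if $N_2$ is infinite then $M_2=\mathcal X$, so $N_3$ is empty.

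In contrast, partition $\mathcal X$ into infinite sets $Y_1,Y_2,\dots$ with $Y_1$ of density one. The languages $M_j=Y_1\cup\dots\cup Y_j$ and $M_\infty=\mathcal X$ all have density one, and they form an escaping tower.

**Theorem 1 (Characterization of Representation by Reweighting).** *Let $\mathcal H$ be a countable class of infinite languages.*

*(a) If $\mathcal H$ has no escaping tower, there is a base generator $\mathcal G$ with the following property. On every enumeration of every $K\in\mathcal H$, it is eventually consistent, and for every finite collection $\mathcal A$ there are reweightings $\mu_t$ of $\mathcal G(x_{1:t})$ with $\operatorname{sh}_t(\mu_t)\to0$. The weights depend only on the cell probabilities under $p_t$ and $\mathcal G(x_{1:t})$.*

*(b) If $\mathcal H$ has an escaping tower, then for every base generator $\mathcal G$ there are a set $A$, a target $K\in\mathcal H$ and an enumeration of $K$ with $p_t(A)\to1$, such that $P_t=\mathcal G(x_{1:t})$ satisfies*
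$$P_t(A\cap K_t)\le P_t(A)/t \tag{1}$$
*for infinitely many $t$. At these steps, every reweighting for $\{A,\mathcal X\setminus A\}$ has shortfall at least $p_t(A)-1/t$.*

Inequality (1) covers both ways of designing a base generator. If the generator is eventually consistent, (1) forces $P_t(A)=0$ infinitely often, so no adjustment that stays within its support can represent $A$. If it keeps some mass on $A$ by tolerating invalid strings, then any $\alpha$-representative reweighting is invalid with probability at least $1-\alpha-o(1)$ at these steps.

### 4.1 Classes without an Escaping Tower

We run the generator of [KM24], but admit new languages slowly. The delay ensures that most examples share their pattern of memberships in the admitted languages with infinitely many strings.

An *$m$-atom* is a class of strings with identical memberships in $L_1,\dots,L_m$. Let $F_m$ be the union of the finite $m$-atoms. This is a finite set, and $F_0=\emptyset$. Define
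$$m(n)=\max\{m\in\{0,\dots,n\}:|F_m|\le\sqrt n\}.$$
The function $m(n)$ is non-decreasing and tends to infinity. At step $t$, let $B_t=L_i$ for the largest critical index $i\le m(n_t)$, or $B_t=\mathcal X$ if there is none.

**Lemma 3.** *Suppose $\mathcal H$ has no escaping tower. Fix an enumeration of $K\in\mathcal H$, a set $A\subseteq\mathcal X$ and $\varepsilon>0$. Then only finitely many $t$ satisfy both $p_t(A)\ge\varepsilon$ and $A\cap B_t\subseteq S_t$.*

*Proof.* Suppose infinitely many do. By Lemma 2, after discarding finitely many of them, each has $S_t\subseteq B_t\subseteq K$ and $B_t\in\{L_1,\dots,L_{m(n_t)}\}$. Set $t_0=0$ and $S_0=\emptyset$, and choose $t_1<t_2<\cdots$ among the remaining steps so that
$$\varepsilon n_{t_j}>n_{t_{j-1}}+\sqrt{n_{t_j}}.$$
Put $M_j=B_{t_j}$ and $M_\infty=K$. Conditions 1 and 2 of Definition 4 hold.

By the displayed inequality, some $x\in A\cap S_{t_j}$ lies outside both $S_{t_{j-1}}$ and $F_{m(n_{t_j})}$. This string belongs to $M_j$. It belongs to no $M_i$ with $i<j$, because $A\cap M_i\subseteq S_{t_i}\subseteq S_{t_{j-1}}$.

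The $m(n_{t_j})$-atom of $x$ is infinite. All of $M_1,\dots,M_j$ are among the languages defining that atom, so the atom is contained in $N_j$. Condition 3 follows, a contradiction. ∎

*Proof of Theorem 1(a).* Let $P_t=\mathcal G(x_{1:t})$ give each $u_i\in B_t\setminus S_t$ mass proportional to $2^{-i}$, and give other strings mass zero. By Lemma 2, $P_t$ is eventually consistent.

Given a finite collection $\mathcal A$, put
$$\delta_t=\sum_{C:\,P_t(C)=0}p_t(C),\qquad \mu_t=\delta_tP_t+\sum_{C:\,P_t(C)>0}p_t(C)\,P_t(\cdot\mid C).$$
Then $\mu_t$ is a reweighting of $P_t$, and its shortfall is at most $\delta_t$ once $P_t$ is consistent. We have $P_t(C)=0$ exactly when $C\cap B_t\subseteq S_t$. Applying Lemma 3 to each of the finitely many cells gives $\delta_t\to0$. ∎

The distribution $\mu_t$ is always $\delta_t$-representative. For any $\alpha>0$, outputting $\mu_t$ when $\delta_t\le\alpha$ and $p_t$ otherwise therefore meets the original definition of [PRR25].

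### 4.2 Classes with an Escaping Tower

The adversary enumerates $M_j$, and fills the data with strings of $N_j$, which it assigns to the group $A$. It keeps doing so as long as the generator risks outputs outside $M_j$. Once the generator stops taking that risk, the adversary adds nothing more to $A\cap M_j$ and moves up the tower. Condition 3 lets $A$ keep growing without disturbing any level that has been left.

We isolate this argument because we will also use it for samplers. A family $U$ of subsets of $\mathcal X$ is *open* if every $B\in U$ has an $m$ such that all sets agreeing with $B$ on $\mathcal X_m$ lie in $U$.

**Lemma 4 (Tower Lemma).** *Fix an escaping tower, and an open family $U(\sigma,j)$ for each nonempty finite sequence $\sigma$ and each $j\ge1$. There are a set $A$ and a sequence $x_1,x_2,\dots$ with $p_t(A)\to1$ for which one of the following holds.*

*(I) The sequence enumerates some $M_j$, and $A\in U(\sigma,j)$ for infinitely many of its prefixes $\sigma$.*

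*(II) The sequence enumerates $M_\infty$, and for infinitely many of its prefixes $\sigma$ there is a $j$ with $A\cap M_j\subseteq S(\sigma)$ and $A\notin U(\sigma,j)$.*

The proof is in Appendix A.

*Proof of Theorem 1(b).* Write $P_\sigma=\mathcal G(\sigma)$, and set
$$U(\sigma,j)=\bigl\{B:\ P_\sigma\bigl((B\cap M_j)\setminus S(\sigma)\bigr)<P_\sigma(B)/|\sigma|\bigr\}.\tag{2}$$
Changing $B$ outside $\mathcal X_m$ changes each side by at most $P_\sigma(\mathcal X\setminus\mathcal X_m)$, so this family is open. Apply Lemma 4.

In case (I), inequality (1) holds infinitely often with $K=M_j$. In case (II), at each of the given prefixes the left side of (2) is zero for $B=A$, and the strict inequality fails. Hence $P_\sigma(A)=0$, and (1) holds with $K=M_\infty$.

Finally, when (1) holds, a reweighting $\mu$ satisfies
$$\mu(A\cap K_t)=w(A)P_t(A\cap K_t)\le\mu(A)/t\le1/t.$$
The cell $A$ alone then contributes at least $p_t(A)-1/t$ to the shortfall. ∎

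The group must depend on the base generator, since [PRR25] handles any group fixed in advance. It need not be hard to recognize, however. Call $\mathcal G$ *computable* if $\mathcal G(\sigma)(y)$ can be computed to any precision from $\sigma$ and $y$.

**Corollary 1 (Regular Languages and Efficient Groups).** *Let $\mathcal H$ be the class of infinite regular languages over $\{0,1\}$. Then Theorem 1(b) applies. If $\mathcal G$ is computable, $A$ can be chosen decidable in polynomial time.*

We prove this in Appendix A as well. The enumeration is not claimed to be computable.

## 5 Representative Generation with Membership Queries

### 5.1 Finite Collections of Groups

We first extend the barrier of [PRR25] to randomized algorithms and all errors below 1. The argument uses their idea of placing future members of a group where the algorithm has not looked.

**Lemma 5 (Samplers That Always Halt).** *Suppose a sampler halts almost surely on every input and every partition into two groups. For every infinite $K$ there are a partition $\{A,\mathcal X\setminus A\}$ and an enumeration of $K$ with $p_t(A)\to1$ and $\liminf_t\nu_t(A\cap K_t)=0$.*

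*Proof.* Start with an empty sequence and $A^{(0)}=D_0=\emptyset$. At stage $s$, append the first unused element of $K$. Then append $s$ unused elements of $K\setminus D_{s-1}$, and add these $s$ elements to $A^{(s-1)}$ to obtain $A^{(s)}$. Call the resulting sequence $\sigma_s$.

Run the sampler on $\sigma_s$ with the group $A^{(s)}$. Choose a finite $D_s\supseteq D_{s-1}$ that contains all queried strings and the output with probability at least $1-1/s$.

Let $A=\bigcup_sA^{(s)}$. The limit sequence enumerates $K$, and $p_t(A)\to1$. Since $A\cap D_s=A^{(s)}\cap D_s\subseteq S(\sigma_s)$, the runs confined to $D_s$ are unchanged under $A$ and output no unseen member of $A$. Thus $\nu_t(A\cap K_t)\le1/s$ at $t=|\sigma_s|$. ∎

A small relaxation removes this barrier. An algorithm *with one retraction* publishes a draft after finitely many queries. It may then continue querying, with no new examples, and replace the draft at most once. Its *final answer* is the replacement if there is one and the draft otherwise. It need never announce that the draft is final.

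**Theorem 2 (One Retraction Suffices).** *For every rational $\alpha\in(0,1)$ there is an algorithm with one retraction, using only queries "$x\in L_i$?" and "$x\in A_g$?", with the following property. For every countable class of infinite languages, every finite collection $\mathcal A$ and every enumeration of a target, the law of the final answer is $(\alpha/\sqrt{n_t})$-representative at every step and consistent at all large steps.*

An algorithm that improves its answer one language at a time has no evident bound on its retractions. The point of the proof is that every cell has a best *invalid* string, if it has any invalid string at all. That string never appears in the data, so the draft is eventually at least as good, and any improvement on the draft must be valid.

*Proof.* Define the *score* $f_t(y)$ as the least $i\le t$ with $S_t\subseteq L_i$ and $y\notin L_i$, or $t+1$ if there is none. It is computable with finitely many queries. Let $q_t$ be uniform on the distinct examples other than the earliest $\lfloor\alpha\sqrt{n_t}\rfloor$. At step $t$ the algorithm does the following.

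1. Draw $x\sim q_t$, and let $C$ be its cell.
2. Publish as the draft a string of maximum score in $(C\cap\mathcal X_t)\setminus S_t$, and call that score $b$. If this set is empty, publish $x$ and set $b=0$.
3. Scan $\mathcal X$ for a string in $C\setminus S_t$ with score greater than $b$. If one is found, it replaces the draft.

The final answer lies in $C$. The total variation distance between $q_t$ and $p_t$ is at most $\alpha/\sqrt{n_t}$, which proves representation.

Let $K=L_z$. For large $t\ge z$, an index $i\le z$ has $S_t\subseteq L_i$ exactly when $K\subseteq L_i$. From then on, every $y\in K$ has score greater than $z$. Every $y\notin K$ has the fixed score
$$f(y)=\min\{i:K\subseteq L_i,\ y\notin L_i\}\le z.$$

For each cell $C$, let $b_C$ be the maximum of $f$ on $C\setminus K$, or 0 if $C\subseteq K$. A string attaining this maximum is never in $S_t$ and is eventually in $\mathcal X_t$. There are finitely many cells, so for large $t$ we have $b\ge b_C$ whichever cell is drawn. Every replacement therefore lies in $K_t$.

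Only finitely many elements of $K$ lie in cells with finite intersection with $K$, and $q_t$ eventually omits all of them. Thus for large $t$ the drawn cell contains an element of $K_t$, whose score exceeds $z$. If no replacement occurs, then $b>z$, so the draft lies in $K_t$. ∎

**Theorem 3 (Optimal Shortfall for Finite Collections).** *Let $\mathcal H$ be a countable class of infinite languages. The minimum over samplers of*
$$\sup_{\mathcal A\text{ finite},\ K\in\mathcal H,\ \text{enumerations of }K}\ \limsup_{t\to\infty}\operatorname{sh}_t(\nu_t)$$
*is 0 if $\mathcal H$ has no escaping tower and $1/2$ otherwise. The upper bound $1/2$ needs only membership queries to $\mathcal H$ and $\mathcal A$. The lower bound holds for partitions into two groups.*

*If $\mathcal H$ has an escaping tower and the sampler is required to be eventually consistent on every instance, the minimum is 1.*

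*Proof.* Suppose there is no escaping tower. Draw $x\sim p_t$, and search the set $B_t\setminus S_t$ of Section 4.1 for a string in the cell of $x$. For large $t$ the shortfall is $\delta_t$, which tends to 0.

For an arbitrary class, run the algorithm of Theorem 2 and toss a fair coin. On heads, output the draft. On tails, wait for a replacement and output it. This returns the final answer with probability at least $1/2$, whichever cell is drawn. For large $t$ we obtain $\nu_t(C\cap K_t)\ge q_t(C)/2$ for every cell, so
$$\operatorname{sh}_t(\nu_t)\le\tfrac12+\sum_C\bigl(p_t(C)-q_t(C)\bigr)_+\le\tfrac12+\alpha/\sqrt{n_t}.$$

Now fix an escaping tower, a sampler and $\theta\in[0,1)$. By Lemma 1, the families
$$U(\sigma,j)=\bigl\{B:\ \nu_\sigma^{\{B,\mathcal X\setminus B\}}(\mathcal X\setminus M_j)>\theta\bigr\}$$
are open. Apply Lemma 4.

In case (I), the sampler outputs a string outside the target with probability greater than $\theta$ at infinitely many steps. Its shortfall at those steps exceeds $\theta$.

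In case (II), at the given prefixes every unseen member of $A$ lies outside $M_j$. Hence $\nu_t(A\cap K_t)\le\theta$ infinitely often, and $\limsup_t\operatorname{sh}_t(\nu_t)\ge1-\theta$.

Taking $\theta=1/2$ proves the lower bound. For an eventually consistent sampler, take $\theta=0$, which makes case (I) impossible. ∎

### 5.2 Countable Partitions

The proof of Theorem 2 waits until the best invalid string of each cell has been found. With infinitely many groups, the adversary can keep introducing cells for which this has not yet happened.

Following [PRR25], a language $K$ has *finite support* for a partition if only finitely many of its elements lie in groups whose intersection with $K$ is finite. We call a partition, a target and an enumeration *admissible* if the target has finite support. The assumption in [PRR25] is made for every language of the class. For partitions, their proof uses it only for the target, so a generator that knows the groups succeeds on every admissible instance. Our lower bound concerns this promise on the target alone.

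**Definition 5 (Depth).** Put $\mathcal H^{(1)}=\mathcal H$. Let $\mathcal H^{(r+1)}$ consist of those $K\in\mathcal H$ such that every finite $T\subseteq K$ lies in some $M\in\mathcal H^{(r)}$ with $M\subseteq K$ and $K\setminus M$ infinite. The *depth* of $\mathcal H$ is $d(\mathcal H)=\sup\{r:\mathcal H^{(r)}\ne\emptyset\}$.

By induction, the classes $\mathcal H^{(r)}$ decrease with $r$. Depth 1 is the weak Angluin condition. Both classes of Example 1 have depth 2, so depth does not determine the answer for finite collections.

**Theorem 4 (Optimal Shortfall for Countable Partitions).** *Let $\mathcal H$ be a countable class of infinite languages. The minimum over samplers of the supremum over admissible instances of $\limsup_t\operatorname{sh}_t(\nu_t)$ equals $1-1/d(\mathcal H)$, where $1/\infty=0$.*

For the upper bound, the sampler guesses the last of the classes $\mathcal H^{(r)}$ that contains the target. For the lower bound, we show that each level of depth forces the sampler to spend a separate portion of its probability waiting for a string that does not exist. The proof is in Appendix B.

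**Corollary 2 (Every Depth Occurs).** *Each of $0,\frac12,\frac23,\dots,1$ is the optimum in Theorem 4 for some class. For the infinite regular languages the optimum is 1, and no algorithm with query access to the groups and a fixed bound on retractions per output has vanishing shortfall on all admissible instances.*

*Proof.* For finite $d$, let $\mathcal X$ be the ordinal $\omega^d$, and take the languages $[0,\gamma)$ for nonzero limit ordinals $\gamma\le\omega^d$. By induction, $[0,\gamma)\in\mathcal H^{(r)}$ exactly when $\gamma$ is a multiple of $\omega^r$. The depth is $d$.

An infinite regular language $K$ contains $\{uv^iw:i\ge0\}$ for some nonempty $v$. Given a finite $T\subseteq K$, delete the strings $uv^{2i}w$ that are not in $T$. The result is infinite and regular, contains $T$, and omits infinitely much of $K$. Hence $\mathcal H^{(r)}=\mathcal H$ for all $r$.

Finally, suppose an algorithm makes at most $k$ retractions and its final answers have vanishing shortfall. Choosing uniformly which of its $k+1$ possible answers to wait for gives a sampler with shortfall at most $1-1/(k+1)+o(1)$. Theorem 4 then gives $d(\mathcal H)\le k+1$. ∎

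## 6 Discussion and Future Directions

The guarantee that every countable class can be generated representatively relies on knowing the groups when deciding what to generate. For finite collections, escaping towers describe exactly when that knowledge can be replaced by reweighting. When it cannot, adaptive queries recover half of the loss, and one retraction recovers all of it. We close with three questions.

**Randomized Training.** As in [PRR25], our base generator is a fixed map from data to distributions. If it also depends on a random seed, then rejection sampling from it is a sampler, and the lower bound of Theorem 3 applies to the averaged output. We do not know for which classes this restricted kind of sampler attains $1/2$.

**Stochastic Data.** Our adversary controls the order of the examples. It would be useful to find the corresponding obstruction for independent samples from a distribution on the target.

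**Finite Support for the Whole Class.** The upper bound of Theorem 4 remains valid if every language in the class is promised to have finite support. The optimum under that stronger promise may be smaller, and we have not determined it.

## Appendix A: Proofs of Lemma 4 and Corollary 1

*Proof of Lemma 4.* A *certificate* is a tuple $(\sigma,j,m,E)$ with $E\subseteq\mathcal X_m$ such that every $B$ with $B\cap\mathcal X_m=E$ lies in $U(\sigma,j)$. We say that such a $B$ *matches* the certificate. There are countably many certificates. By openness we can release finitely many at each stage so that every $B\in U(\sigma,j)$ matches some released certificate for $(\sigma,j)$.

**Construction.** After stage $s$ we have a finite set $A^{(s)}\subseteq M_\infty$ and a stack of entries $(\sigma_1,j_1),\dots,(\sigma_k,j_k)$. Each $\sigma_i$ is a proper prefix of the next, $j_1<\dots<j_k$, and
$$A^{(s)}\cap M_{j_i}\subseteq S(\sigma_i)\subseteq M_{j_i}\qquad\text{for all }i\le k.\tag{3}$$
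Initially the set and the stack are empty. By convention, $\sigma_0$ is empty and $j_0=0$.

At stage $s$, entry $i$ is *triggered* if $A^{(s-1)}$ matches a certificate $(\sigma_i,j_i,m,E)$ that has been released and has $m\le s$.

- If some entry is triggered, let $i$ be the least triggered position. Delete all entries above it, and append to $\sigma_i$ the first element of $M_{j_i}$ missing from it.
- Otherwise, create an entry at position $i=k+1$. Form $\sigma_i$ from $\sigma_k$ by appending all missing elements of $A^{(s-1)}$ and then the first missing element of $M_\infty$. Choose $j_i>j_k$ with $S(\sigma_i)\subseteq M_{j_i}$, which is possible by condition 2 of Definition 4.

In either case we say that position $i$ *acts*. To finish the stage, choose $s$ elements of $N_{j_i}\setminus\mathcal X_s$ that have not yet occurred in any sequence of the construction. Append them to $\sigma_i$, and add them to $A^{(s-1)}$ to obtain $A^{(s)}$. They lie outside $M_{j_{i'}}$ for every $i'<i$, so (3) is preserved.

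Let $A=\bigcup_sA^{(s)}$. Stages $s$ and later add nothing to $A\cap\mathcal X_s$, so $A\cap\mathcal X_s=A^{(s-1)}\cap\mathcal X_s$. This has two consequences. First, whenever an entry $(\sigma,j)$ is triggered, $A\in U(\sigma,j)$. Second, an entry $(\sigma,j)$ that remains unchanged forever has $A\notin U(\sigma,j)$. Otherwise it would eventually be triggered, and would then be extended or deleted.

**Case 1: some position acts infinitely often.** Let $i$ be the least such position. Once the lower positions have stopped acting, an entry at position $i$ is never deleted. Thus $j_i$ is eventually a constant $j$, and the entry is triggered infinitely often. Each time, it receives the first missing element of $M_j$. The limit of $\sigma_i$ enumerates $M_j$, and (I) holds.

**Case 2: every position acts finitely often.** The acting position tends to infinity, so every position eventually holds a permanent entry $(\sigma_i,j_i)$. When the permanent entry at position $i$ was created, $\sigma_{i-1}$ already had its final value, since any later change would have deleted that entry. Hence $\sigma_i$ contains the first element of $M_\infty$ missing from $\sigma_{i-1}$, and the limit of these sequences enumerates $M_\infty$.

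Since (3) holds at all later stages, $A\cap M_{j_i}\subseteq S(\sigma_i)$. Since the entry is permanent, $A\notin U(\sigma_i,j_i)$. Thus (II) holds.

**The share of $A$.** In both cases the limit sequence is a concatenation of blocks appended at strictly increasing stages. Each block has at most one element outside $A$, and the $b$-th block has length at least $b$. A prefix meeting $b$ blocks therefore has length at least $b(b-1)/2$ and at most $b$ elements outside $A$. The sequence has no repetitions, so $p_t(A)\to1$. ∎

*Proof of Corollary 1.* Order $\{0,1\}^*$ by length and then lexicographically. The regular languages
$$M_j=\{0^i1^n:1\le i\le j,\ n\ge1\},\qquad M_\infty=\{0^i1^n:i,n\ge1\}$$
form an escaping tower with $N_j=\{0^j1^n:n\ge1\}$.

Suppose $\mathcal G$ is computable. For the families (2), release the tuples $(\sigma,j,m,E)$ with $E\subseteq\mathcal X_m$ that satisfy
$$P_\sigma\bigl((E\cap M_j)\setminus S(\sigma)\bigr)+1-P_\sigma(\mathcal X_m)<P_\sigma(E)/|\sigma|.$$
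These are certificates, and every member of $U(\sigma,j)$ matches one for large $m$. A strict inequality between computable reals can be verified in finite time, so they can be enumerated by a machine. The whole construction can then be run by a machine that counts its own operations.

We specify the $s$ new elements at stage $s$. After writing down $s$ in unary and $j=j_i$, the machine reads its operation count $T$ and chooses the strings $0^j1^n$ with $T<n\le T+s$. These are longer than every string in $\mathcal X_s$ and every string written so far, so the choice is legal.

To decide whether $0^j1^n\in A$, simulate the first $n$ operations and record each triple $(j',s,T)$ fixed during that time. Accept exactly when one of them has $j'=j$ and $T<n\le T+s$. Any later triple has $T\ge n$ and cannot contribute this string. Strings of other forms are rejected. This takes polynomial time. ∎

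## Appendix B: Proof of Theorem 4

We prove the two bounds separately.

*Proof of the Upper Bound in Theorem 4.* Shortfall never exceeds 1, so assume that $d=d(\mathcal H)$ is finite. The sampler draws $r$ uniformly from $\{1,\dots,d\}$ and draws $x\sim p_t$. It takes the largest critical index $i\le t$ with $L_i\in\mathcal H^{(r)}$, and searches $L_i\setminus S_t$ for a string in the group of $x$. If there is no such index, it runs forever.

Let $r$ be the value with $K\in\mathcal H^{(r)}\setminus\mathcal H^{(r+1)}$. There is a finite $T\subseteq K$ such that $K\setminus M$ is finite for every $M\in\mathcal H^{(r)}$ with $T\subseteq M\subseteq K$. By Lemma 2, for large $t$ the language selected for this $r$ is such an $M$. Every group with infinite intersection with $K$ then has an unseen member in $M$.

Hence $\nu_t(A_g\cap K_t)\ge p_t(A_g)/d$ for all of these groups. By finite support, the other groups have total share tending to zero. The shortfall is at most $1-1/d+o(1)$. ∎

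*Proof of the Lower Bound in Theorem 4.* Let $d$ be any positive integer with $\mathcal H^{(d)}\ne\emptyset$. Suppose a sampler guarantees $\limsup_t\operatorname{sh}_t(\nu_t)\le v<1-1/d$. Choose $c>1/d$ and $\varepsilon>0$ with $v<1-c-\varepsilon$. Then:

$(\ast)$ On an admissible instance, only finitely many steps have a group with $p_t(A_g)\ge1-\varepsilon$ and $\nu_t(A_g\cap K_t)\le c$.

**Commitments.** Describe a partition by a labeling $\lambda:\mathcal X\to\{0,1,2,\dots\}$, with $A_g=\lambda^{-1}(g)$. A *commitment* $\Gamma=(a,Z)$ consists of a finite partial labeling $a$ and a *banned set* $Z_g\subseteq\mathcal X$ for each $g$. We require $Z_g=\emptyset$ for $g=0$ and for all but finitely many $g$.

A labeling *obeys* $\Gamma$ if it extends $a$ and, for every $g$, gives label $g$ to no element of $Z_g\setminus\operatorname{dom}a$. Every commitment is obeyed by some labeling, since unlabeled strings can be given label 0.

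A commitment $(a',Z')$ *extends* $(a,Z)$ if $a'\supseteq a$ is a restriction of a labeling that obeys $(a,Z)$, and $Z'_g\supseteq Z_g$ for all $g$. A labeling that obeys the extension also obeys the original.

**Claim.** *Put $\mathcal H^{(0)}=\mathcal H$. Let $r\ge0$ and $L\in\mathcal H^{(r)}$. Let $\sigma$ be a finite sequence in $L$, and let $\Gamma=(a,Z)$ be a commitment. There are a proper extension $\tau$ of $\sigma$ in $L$, an extension $\Gamma'=(a',Z')$ of $\Gamma$, and a label $g\ge1$ with $Z_g=\emptyset$, such that:*

1. *the strings labeled $g$ by $a'$ all lie in $S(\tau)$ and make up at least a $1-\varepsilon$ fraction of it;*
2. *if $Z'_h\ne Z_h$ for a label $h$, then $r\ge1$, $Z_h=\emptyset$ and $Z'_h\subseteq L$;*
3. *$\nu^\lambda_\tau(A_g\setminus S(\tau))\le1-rc$ for every $\lambda$ obeying $\Gamma'$.*

For $r=d$, property 3 bounds a probability by $1-dc<0$. It therefore suffices to prove the claim, which we do by induction on $r$.

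**Base case.** For $r=0$, take $g\ge1$ outside the range of $a$ with $Z_g=\emptyset$. Append sufficiently many new, unlabeled elements of $L$, and label them $g$. No banned set changes, and property 3 is trivial.

**Inductive step.** Assume the claim for $r$, and let $L\in\mathcal H^{(r+1)}$. Call a label *old* if its banned set in the given commitment is nonempty. There are finitely many old labels.

We extend the sequence and the commitment in rounds. Between rounds, old labels keep their banned sets, and every other label $h$ has $Z_h\subseteq L$ with $L\setminus Z_h$ infinite. A round starting from $(\sigma,\Gamma)$ has four steps.

*Step 1: apply the induction hypothesis.* If $r=0$, let $M=L$. Otherwise choose $M\in\mathcal H^{(r)}$ with $S(\sigma)\subseteq M\subseteq L$ and $L\setminus M$ infinite. Apply the claim for $r$ to $M,\sigma,\Gamma$, obtaining $\tau,\Gamma',g$. The label $g$ is not old, and property 2 preserves the invariant on banned sets.

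*Step 2: try to ban all of $L$.* Let $\Gamma''$ be $\Gamma'$ with the banned set of $g$ enlarged to $L$. Suppose every $\lambda$ obeying $\Gamma''$ satisfies
$$\nu^\lambda_\tau(A_g\setminus S(\tau))\le1-(r+1)c.$$
Then $\tau,\Gamma'',g$ satisfy the claim for $r+1$, and we stop.

*Step 3: otherwise, force a failure on $L$.* Take a labeling $\lambda$ that obeys $\Gamma''$ and violates this inequality. By the ban and property 1, it has $A_g\cap L\subseteq S(\tau)$. Thus
$$\nu^\lambda_\tau(A_g\setminus L)>1-(r+1)c.$$
By Lemma 1, finitely many values of $\lambda$ guarantee this last inequality. Add those values to the partial labeling of $\Gamma'$, keeping the banned sets of $\Gamma'$. This gives an extension of $\Gamma'$, because $\lambda$ obeys $\Gamma'$.

For every labeling obeying the new commitment, property 3 and the inclusion $S(\tau)\subseteq L$ give
$$\nu_\tau\bigl((A_g\cap L)\setminus S(\tau)\bigr)=\nu_\tau(A_g\setminus S(\tau))-\nu_\tau(A_g\setminus L)<c.\tag{4}$$
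Also $p_\tau(A_g)\ge1-\varepsilon$ by property 1.

*Step 4: advance the instance.* Append to $\tau$ the first element of $L$ missing from it. For each label in use that is not old, give that label to one more unlabeled element of $L$ outside its banned set. Such an element exists by the invariant. Give label 0 to the first unlabeled element of $\mathcal X$, and begin the next round.

Suppose the rounds never stop. The sequences converge to an enumeration of $L$, and the partial labelings converge to a labeling of all of $\mathcal X$ that obeys the commitment at the end of each round. By Step 4, every nonempty group whose label is not old has infinite intersection with $L$. There are finitely many old labels, so the instance is admissible.

By (4), each round contributes a new step of the kind described in $(\ast)$, a contradiction. Some round therefore stops at Step 2. This proves the claim and the theorem. ∎
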